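\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Stable Network Inference from Low-Order Co-occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hub Model explains observed groups by a latent network. Its known identifiability proofs read the parameters from groups of at most three members, which are exponentially rare when the network is dense. We prove a stable form of identifiability for two classes of symmetric networks on $n$ nodes: those with a bounded number of tie strengths in each row, and those with arbitrary real strengths and bounded clique number. Such a network is determined, among all symmetric networks with ties bounded away from one, by the co-occurrence probabilities of $O(\log n)$ nodes at a time. When the gaps between strengths in the first class, or the weakest tie in the second, are bounded below, errors in these probabilities are amplified by at most $n^{O(\log n)}$, and by at most $n^{O(1)}$ within the class, divided by the smallest hub probability. Maximum likelihood within the class therefore needs only polynomially many groups, even when every node is a hub and no small group is ever seen.
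\end{abstract}

{\bf Keywords:} Social network analysis, Hub Model, Bernoulli mixture, identifiability, sample complexity.

\section{INTRODUCTION}

Many networks can be studied only through the groups that their members form. In the Hub Model of Zhao and Weko \cite{ZW}, an unobserved node $k$ is selected with probability $\rho_k$, and it recruits each other node $l$ independently with probability $A_{kl}$. The main theorem of \cite{ZW} states that the distribution of the group determines $(A,\rho)$ when $A$ is symmetric and its off-diagonal entries are less than one.

That theorem rests on the formula
\begin{equation}\label{E:old}
A_{ij}=\frac{\mathbb P(\{i,j\})}{\mathbb P(\{i\})+\mathbb P(\{j\})+\mathbb P(\{i,j\})}.
\end{equation}
Its authors point out that small groups are often too scarce for this formula to be of use. Indeed, if every hub recruits at least $\lambda$ nodes on average, a group of at most three members has probability at most $4e^{-\lambda/2}$. For a dense network, \eqref{E:old} thus leaves open the possibility that very different parameters cannot be told apart without exponentially many observations.

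We rule out this possibility for two classes of networks. The first contains all unweighted networks and all block models with a fixed number of blocks. The second contains networks with arbitrary weights and no large clique. Neither class requires the hubs to have distinct recruiting patterns. Symmetry is essential, since without it the exponential obstruction does occur.

Section \ref{S:data} introduces the statistics that we use and reviews earlier results. Section \ref{S:model} states and proves the main theorem, and Section \ref{S:est} applies it to maximum likelihood. Section \ref{S:disc} discusses which features of the bound are necessary and which networks remain uncovered.

\section{GROUPED DATA}\label{S:data}

\subsection{Data Structure}

Let $V=\{1,\dots,n\}$ with $n\ge2$. A group is recorded as a random vector $G\in\{0,1\}^n$, and the data are $T$ independent copies of it. For $S\subseteq V$, the \textit{co-occurrence probability}
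\[
O_S=\mathbb P(G_l=1\text{ for all }l\in S)
\]
is said to have \textit{order} $|S|$. Order two gives the usual co-occurrence matrix. Unlike the probabilities in \eqref{E:old}, $O_S$ places no condition on the nodes outside $S$. For two distributions with co-occurrence probabilities $O_S$ and $O_S^*$ we write
\[
\varepsilon_d=\max_{|S|\le d}|O_S-O^*_S|.
\]
This never exceeds their total variation distance.

\subsection{Existing Results}

The closest work after \cite{ZW} is that of Zhao, Bickel and Weko \cite{ZBW}; see also He et al.\ \cite{He}. In \cite{ZBW}, symmetry is replaced by the requirement that any two hubs be distinguished by a node which is never a hub. The proof uses groups of at most three members. The consistency theorems in \cite{ZBW} require each hub to have its own set of nodes that prefer it, and they allow only $o(\sqrt n)$ hubs.

General results on mixtures of $k$ Bernoulli products do not settle our question. Allman, Matias and Rhodes \cite{AMR} identify such a mixture from $O(\log k)$ coordinates, but only outside a null set of parameters. This gives no guarantee for a network with absent or repeated ties. Gordon et al.\ \cite{GJMRS} obtain sample complexity $\zeta^{-O(k)}$ from $2k-1$ coordinates on each of which all $k$ means are $\zeta$-separated. Here $k=n$, and there are only $n$ coordinates.

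Chen and Moitra \cite{CM} show that a mixture with means in $\{0,\frac12,1\}$ is determined as a distribution, among such mixtures, by its moments of order $O(\log k)$. Together with \eqref{E:old}, this gives exact identifiability from order $O(\log n)$ when both networks under comparison have ties in $\{0,\frac12\}$. The passage from distribution to parameters still goes through small groups.

\section{HUB MODELS}\label{S:model}

\subsection{Generating Mechanism}

For $0<\delta\le1$, let $\Theta_\delta$ be the set of pairs $(A,\rho)$ in which $\rho$ is a probability vector and $A$ is symmetric with $A_{kk}=1$ and $0\le A_{kl}\le1-\delta$ for $k\ne l$. The group has distribution
\begin{equation}\label{E:law}
\mathbb P(G=g)=\sum_k\rho_k\prod_lA_{kl}^{g_l}(1-A_{kl})^{1-g_l}.
\end{equation}
Throughout, $(A,\rho)$ is the true parameter, $(A^*,\rho^*)$ is a competitor, and $\rho_{\min}=\min_k\rho_k$. Row $k$ of $A$ is denoted by $A_k$. The letter $C$ denotes an absolute constant which may change from line to line.

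We use polynomials in variables $x_l$, $l\in V$, and write $y_l=1-x_l$, $x^S=\prod_{l\in S}x_l$ and $y^S=\prod_{l\in S}y_l$. Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$ in the variables $x_l$. This norm is submultiplicative. If $F$ is multilinear, then $\mathbb EF(G)=\sum_k\rho_kF(A_k)$. So if $F$ also has degree at most $d$,
\begin{equation}\label{E:test}
\Big|\sum_k\rho_kF(A_k)-\sum_k\rho_k^*F(A_k^*)\Big|\le\|F\|\,\varepsilon_d.
\end{equation}
On the unit cube a multilinear $F$ satisfies
\begin{equation}\label{E:lip}
|F(x)-F(x')|\le n\|F\|\max_l|x_l-x_l'|,
\end{equation}
where the maximum is over the variables that occur in $F$.

\subsection{Ensuring Stable Identifiability}

We begin with an example in which $A$ is not symmetric. Let $n=2N$ and split $V$ into two halves. Put $A_{kl}=0$ if $l<k$ and both lie in the same half, and $A_{kl}=\frac12$ for all other $l\ne k$. For $t=1,2$, let $\pi^{(t)}$ be supported on half $t$ and give its $j^{th}$ node a probability proportional to $2^{-j}$. Under $\pi^{(t)}$ the group is a uniform random subset conditioned to meet half $t$. Now take
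\[
A^*=A,\qquad \rho_k=\tfrac12\pi_k^{(1)}+\tfrac1{2n},\qquad \rho^*_k=\tfrac12\pi_k^{(2)}+\tfrac1{2n}.
\]
Then $\max_k|\rho_k-\rho_k^*|\ge\frac14$, while the total variation distance is at most $2^{-N}$. Estimation therefore takes exponentially many groups, although $A$ is known and has only two tie strengths.

For symmetric matrices we consider two conditions. Each comes with a size parameter $m$.

\begin{itemize}
\item[(C1)] Each row has at most $L$ distinct off-diagonal values, and any two of them differ by at least $\gamma$. In this case $m=L^8\log n$.
\item[(C2)] Every nonzero entry is at least $\gamma$, and the graph of nonzero ties has no clique with more than $\omega$ nodes. In this case $m=\omega^3\log n$.
\end{itemize}

\begin{theorem}\label{T:main}
Let $0<\gamma\le\delta\le1$, and let $(A,\rho),(A^*,\rho^*)\in\Theta_\delta$ with $\rho_{\min}>0$. Suppose that $A$ satisfies \textnormal{(C1)} or \textnormal{(C2)}. Then
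\begin{equation}\label{E:main}
\max\Big\{\max_{i,j}|A_{ij}-A^*_{ij}|,\ \max_i|\rho_i-\rho_i^*|\Big\}\le\frac{K\varepsilon_d}{\rho_{\min}},
\end{equation}
where $d$ and $K$ may be chosen as follows.
\begin{itemize}
\item[\textnormal{(i)}] With no further condition on $A^*$,
\[
d=C(m+\delta^{-1}\log n),\qquad K=(2/\gamma)^{C(m+\delta^{-2}\log^2n)}.
\]
\item[\textnormal{(ii)}] If $A^*$ satisfies the same condition as $A$,
\[
d=Cm,\qquad K=(2/\gamma)^{Cm}.
\]
\end{itemize}
\end{theorem}

For fixed $\gamma$ and fixed $L$ or $\omega$, the order is $d=O(\log n)$. The constant is $K=n^{O(\log n)}$ in case (i) and $K=n^{O(1)}$ in case (ii). In case (ii) the two matrices need not share their values or their graph.

The proof builds multilinear polynomials that vanish on nearly all rows of both matrices and inserts them in \eqref{E:test}. The factor $y_k$ removes both $A_k$ and $A_k^*$, and \eqref{E:old} amounts to using $n-2$ such factors. We can afford only $O(m)$ of them. Moreover, each variable may be used only once, so there are $n$ variables with which to remove $2n$ rows. We shall remove the rows of $A$ with $O(m)$ variables, in such a way that these variables also remove their own rows of $A^*$. The remaining variables then remove their own rows of $A^*$ at low degree.

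\subsection{Three Nodes Remove Four Points}

The first lemma shows that symmetry leaves room for one extra zero.

\begin{lemma}\label{L:triple}
Let $U\subseteq V$, and let $p,b\in[0,1-\delta]^U$ satisfy $|p_l-b_l|\ge\zeta>0$ for all $l\in U$. Suppose that $|U|=9$, or that $|U|=3$ and $b$ is constant. Then there are a triple $J\subseteq U$ and a multilinear $f$ in the variables of $J$ such that
\[
f(p)=1,\qquad f(b)=0,\qquad f(A_k^*)=0\ \ (k\in J),\qquad\|f\|\le\Big(\frac2{\delta\zeta}\Big)^C.
\]
\end{lemma}

\begin{proof}
Put $\alpha_l=p_l/(1-p_l)$, $\beta_l=b_l/(1-b_l)$ and $w_l=\alpha_l-\beta_l$, so that $|w_l|\ge\zeta$. Define
\[
\Phi(j,k,l)=(\alpha_j-\beta_k)(\alpha_k-\beta_l)(\alpha_l-\beta_j)+(\alpha_k-\beta_j)(\alpha_l-\beta_k)(\alpha_j-\beta_l).
\]
We first find three distinct nodes with $|\Phi|\ge\zeta^3/8$. If $b$ is constant, then $\Phi(j,k,l)=2w_jw_kw_l$, and we are done.

If $|U|=9$, note that $\Phi$ is a trilinear form in the vectors $v_l=(1,\alpha_l,\beta_l,\alpha_l\beta_l)\in\mathbb R^4$. From any finite family of vectors, choose a basis of its span with maximal volume. By Cramer's rule, every member of the family has coefficients in $[-1,1]$ in this basis. Choose such a basis from the nine vectors, choose another from those that remain, and let $l$ be a node used in neither. Expanding the first two arguments of $\Phi(l,l,l)=2w_l^3$ in these two bases gives at most $16$ terms, each involving three distinct nodes. One of them has $|\Phi|\ge\zeta^3/8$. Call this triple $J=\{1,2,3\}$.

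For distinct $k,l\in J$ put
\[
z_l=\frac{x_l-\beta_ly_l}{w_l},\qquad\theta_{kl}=\frac1{w_l}\Big(\frac{A^*_{kl}}{1-A^*_{kl}}-\beta_l\Big).
\]
Then $z_l=0$ at $b$, $z_l=y_l$ at $p$, and $z_l=\theta_{kl}y_l$ at $A_k^*$. Let $Z_S=y^{J\setminus S}\prod_{l\in S}z_l$. For $S\subseteq J$ with $|S|\ge2$ define
\[
F_S=Z_S-\sum_{k\in S}Z_{\{k\}}\prod_{l\in S\setminus\{k\}}\theta_{kl},\qquad
e_S=1-\sum_{k\in S}\ \prod_{l\in S\setminus\{k\}}\theta_{kl}.
\]
Each $F_S$ vanishes at $b$. It also vanishes at $A_k^*$ for $k\in J$, because $y_k=0$ there. At $p$ its value is $e_S\prod_{l\in J}(1-p_l)$.

Let $t=1/(\delta\zeta)$. The numbers $\alpha_l,\beta_l,w_l,1/w_l,\theta_{kl}$ are at most $t$ in absolute value, so $\|F_S\|\le(2t)^C$. It suffices to show that $e=\max_S|e_S|\ge t^{-8}/C$, since $f=F_S/F_S(p)$ for a maximizing $S$ then has all the required properties.

We may assume $e\le1$. In the identity
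\begin{align*}
\prod_{k<l}(\theta_{kl}+\theta_{lk})={}&\theta_{12}\theta_{13}(\theta_{23}+\theta_{32})+\theta_{21}\theta_{23}(\theta_{13}+\theta_{31})+\theta_{31}\theta_{32}(\theta_{12}+\theta_{21})\\
&+\theta_{12}\theta_{23}\theta_{31}+\theta_{21}\theta_{32}\theta_{13},
\end{align*}
substitute $\theta_{kl}+\theta_{lk}=1-e_{\{k,l\}}$ and use the definition of $e_J$. This gives
\begin{equation}\label{E:cyc}
|\theta_{12}\theta_{23}\theta_{31}+\theta_{21}\theta_{32}\theta_{13}|\le Ct^2e.
\end{equation}
Symmetry of $A^*$ says that $\beta_l+w_l\theta_{kl}=\beta_k+w_k\theta_{lk}$, and hence
\[
(w_k+w_l)\theta_{kl}=\alpha_k-\beta_l-w_ke_{\{k,l\}}.
\]
Multiplying \eqref{E:cyc} by $\prod_{k<l}|w_k+w_l|$ now yields $|\Phi(1,2,3)|\le Ct^5e$. Since $|\Phi(1,2,3)|\ge t^{-3}/8$, the lemma follows.
\end{proof}

\subsection{Removing the Rows of the True Network}

The next lemma singles out one row by a small set of coordinates, in the spirit of the partial identifiers of Wigderson and Yehudayoff \cite{WY}. The minimax step is adapted from the familiar argument for tournament games \cite{FR}.

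\begin{lemma}\label{L:cover}
Suppose that $A$ satisfies \textnormal{(C1)} or \textnormal{(C2)}. There is an integer $M\le Cm$ with the following property. Whenever $i\in I\subseteq V$, there are a number $a\in[0,1-\delta]$, a set $B\subseteq V\setminus I$ with $|B|\le M$, and a multilinear $g$ in the variables of $B$ such that $\|g\|\le(2/\gamma)^{Cm}$ and
\[
g(A_i)=1,\qquad g(A_k^*)=0\ \ (k\in B),\qquad g(A_k)=0\ \ (k\notin I,\ A_{ki}\ne a).
\]
Under \textnormal{(C2)} one may take $a=0$.
\end{lemma}

\begin{proof}
If $I=V$, take $a=0$, $B=\emptyset$ and $g=1$. Otherwise put $p_l=A_{il}=A_{li}$. A \textit{marked triple} is a triple $J\subseteq V\setminus I$ together with a number $b\in[0,1-\delta]$ such that $|b-p_l|\ge\gamma$ for $l\in J$. It \textit{covers} $k$ if $A_{kl}=b$ for all $l\in J$.

We shall find $a$, a set $Q\subseteq V\setminus I$, and disjoint marked triples outside $Q$, with $O(m)$ nodes in all, such that every $k\notin I\cup Q$ with $p_k\ne a$ is covered. Then we let $B$ be the union of $Q$ and the triples, and set
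\[
g=\prod_{l\in Q}\frac{y_l}{1-p_l}\ \prod_Jf_J,
\]
where $f_J$ is given by Lemma \ref{L:triple} with $\zeta=\gamma$. This $g$ has the stated properties.

\medskip
\textit{Condition \textnormal{(C2)}.} Take $a=0$ and start with $X=\{k\notin I:p_k>0\}$. Every triple in $X$ can be marked with $b=0$. Suppose that $|X|\ge24\omega^3$, and for $k\in X$ let $N_k=\{l\in X:A_{kl}=0\}$. By Tur\'an's theorem, $X$ spans at most $(1-1/\omega)|X|^2/2$ edges. So the average of $|N_k|$ is at least $|X|/\omega-1$.

Three independent uniform draws from $X$ are distinct members of $N_k$ with probability at least $((|N_k|-2)_+/|X|)^3$. By convexity, the average of this over $k$ is at least $(2\omega)^{-3}$. Hence some triple $J\subseteq X$ covers a set $X'\subseteq X\setminus J$ with $|X'|\ge|X|/(2\omega)^3\ge3$. Choose any triple $J'\subseteq X'$. By symmetry, $J'$ covers the nodes of $J$. Keep $J$ and $J'$, delete $X'\cup J$ from $X$, and repeat. After $O(\omega^3\log n)$ steps fewer than $24\omega^3$ nodes remain, and these form $Q$.

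\medskip
\textit{Condition \textnormal{(C1)}.} Divide $V\setminus I$ into at most $L$ classes according to the value of $p_l$. Say that $k$ \textit{sees} $l$ if $A_{kl}\ne p_l$. Of two nodes in different classes, at least one sees the other, because $A_{kl}=A_{lk}$.

Given a positive integer $R$, call a probability vector \textit{flat} if its entries are at most $1/R$. We claim that any two classes can be named a \textit{loser} $X$ and a \textit{winner} $Y$ so that, for some $Q_X\subseteq X$ with $|Q_X|<R$, one of the following holds:
\begin{itemize}
\item $Q_X=X$;
\item there is a flat $\mu$ on $Y$ such that every $k\in X\setminus Q_X$ sees a set of $\mu$-mass at least $\frac12$.
\end{itemize}
This is clear if a class has fewer than $R$ nodes. Otherwise, for flat $\nu$ on $X$ and flat $\mu$ on $Y$, let $s(\nu,\mu)$ be the probability that a draw from $\nu$ sees an independent draw from $\mu$. Suppose that some $\mu$ has $s(\nu,\mu)\ge\frac12$ for all $\nu$. Then fewer than $R$ nodes of $X$ see mass below $\frac12$, since the uniform distribution on $R$ such nodes would be flat. If there is no such $\mu$, the minimax theorem gives a $\nu$ with $s(\nu,\mu)<\frac12$ for all $\mu$. A draw from any flat $\mu$ then sees a draw from $\nu$ with probability above $\frac12$, and the same argument applies with the classes exchanged. This proves the claim.

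Set
\[
q=\lceil2^{12}L^4\log n\rceil,\qquad H=\lceil\log_2L\rceil,\qquad R_t=24Lq\cdot4^{H-t}.
\]
Play a knockout tournament among the classes in rounds $t=1,\dots,H$, allowing byes, and decide the matches of round $t$ by the claim with $R=R_t$. Let $a$ be the value of $p$ on the class that never loses, and let $Q$ be the union of the sets $Q_X$. Then $|Q|\le LR_1\le24L^4q=O(m)$.

We now go through the matches and choose at most $q$ triples for each, so that at most $3Lq$ nodes are ever used. Consider a match in round $t$ with $Q_X\ne X$. Its winner loses in a later round or not at all, so $|Q\cap Y|\le R_t/4$ and $\mu(Q)\le\frac14$. The nodes already used have mass at most $3Lq/R_t\le\frac18$. Thus each $k\in X\setminus Q$ sees a set of unused nodes in $Y\setminus Q$ of mass at least $\frac18$. On some subset $N_k$ of it, of mass at least $1/(8L)$, the entry $A_{kl}$ has a constant value $b_k$.

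Draw $l_1,l_2,l_3$ independently from $\mu$, and draw $b$ uniformly from the distinct off-diagonal values of row $l_1$. With probability at least
\[
\Big(\frac1{8L}-\frac2{R_t}\Big)^3\frac1L\ge2^{-12}L^{-4},
\]
the three nodes are distinct members of $N_k$ and $b=b_k$. In that event they form a marked triple covering $k$: the vector $p$ is constant on $Y$, and $b$ and $p_{l_1}$ are distinct values in row $l_1$. So some marked triple of unused nodes in $Y\setminus Q$ covers at least a fraction $2^{-12}L^{-4}$ of the uncovered nodes of $X\setminus Q$. After at most $q$ such choices, all of $X\setminus Q$ is covered.
\end{proof}

\subsection{Removing the Rows of the Competitor}

For $U\subseteq V$, $c\in\mathbb R^U$ and any polynomial $F$, write $\av F=\sum_{k\in U}c_kF(A_k^*)$. We first show that low-order multilinear moments control the signed weights $c$. Passing from multilinear moments to powers of one coordinate is also the strategy of Gordon et al.\ \cite{GMRS}, who use separated coordinates for this purpose. We use symmetry instead.

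\begin{lemma}\label{L:indep}
In case \textnormal{(i)} let $r=\lceil\delta^{-1}\log2n\rceil$ and $K_1=(2/\delta)^{Cr^2}$. In case \textnormal{(ii)} let $r=M+1$ and $K_1=(2/\gamma)^{Cm}$. Then, for all $U$ and $c$,
\[
\max_{k\in U}|c_k|\le K_1\max_{S\subseteq U,\ |S|\le r}|\av{x^S}|.
\]
\end{lemma}

\begin{proof}
By scaling, assume that $|c_l|=\max_k|c_k|=1$. Denote the maximum on the right by $\eta$.

In case (ii), apply Lemma \ref{L:cover} with $A^*$ in the role of $A$, with $i=l$ and $I=\{l\}\cup(V\setminus U)$. The polynomial $F=(x_l-a)g/(1-a)$ is multilinear in the variables of $U$, has degree at most $r$, and satisfies $\av F=c_l$. Hence $1\le\|F\|\eta$, as required.

In case (i), symmetry gives, for any polynomials $F$ and $F'$,
\begin{equation}\label{E:recip}
\sum_{k\in U}c_kF'(A_k^*)\av{Fy_k}=\sum_{k\in U}c_kF(A_k^*)\av{F'y_k}.
\end{equation}
Indeed, both sides equal $\sum_{k,k'}c_kc_{k'}F'(A_k^*)F(A_{k'}^*)(1-A^*_{kk'})$. For $0\le j\le r$ let
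\[
\eta_j=\max\big\{|\av{y_l^jy^S}|:S\subseteq U\setminus\{l\},\ |S|\le r-j\big\}.
\]
We have $|\av{y^S}|\le2^r\eta$ for every $S\subseteq U$ with $|S|\le r$. In particular, $\eta_0\le2^r\eta$.

For $j\ge1$ and $S$ as in the definition of $\eta_j$, take $F=y_l^{j-1}y^S$ and $F'=y^S$ in \eqref{E:recip}. On both sides the terms with $k\in S$ vanish, since $y_k=0$ at $A_k^*$. Each other term on the right is at most $2^r\eta$ in absolute value. On the left, the term $k=l$ has absolute value at least $\delta^r|\av{y_l^jy^S}|$, and each other term has absolute value at most $\eta_{j-1}$. Therefore
\[
\eta_j\le n\delta^{-r}(\eta_{j-1}+2^r\eta),\qquad\text{and so}\qquad\eta_j\le(2n\delta^{-r})^j2^r\eta.
\]
Finally, $|\av{x_l^r}|\ge1-n(1-\delta)^r\ge\frac12$. Expanding $x_l^r=(1-y_l)^r$ gives $\frac12\le4^r(2n\delta^{-r})^r\eta$. Since $2n\le e^r$, the lemma follows.
\end{proof}

By enlarging $C$ we may assume that $K_1\ge2n/\delta$.

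\begin{lemma}\label{L:kill}
For every $U\subseteq V$ and $p\in[0,1-\delta]^U$ there is a multilinear $h$ in the variables of $U$, of degree at most $r+9$, such that
\[
h(p)=1,\qquad h(A_k^*)=0\ \ (k\in U),\qquad\|h\|\le K_1^C.
\]
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of multilinear polynomials in these variables with degree at most $r+9$. The functionals $\av\cdot$ form the annihilator of the subspace that vanishes at all $A_k^*$, $k\in U$. The norm of a functional on a subspace equals its distance from the annihilator. It therefore suffices to prove, for every $c\in\mathbb R^U$, that
\[
\eta:=\max\{|F(p)-\av F|:F\in\mathcal P,\ \|F\|\le1\}\ge K_1^{-C}.
\]
Consider
\[
f_0=\sum_{S\subseteq U,\ |S|\le9}\ \prod_{l\in S}\frac{p_l-x_l}{1-p_l}.
\]
It satisfies $f_0(p)=1$ and $1\le\|f_0\|\le K_1^C$. We may assume that $\eta\|f_0\|\le\frac12$. Then $\av{f_0}\ge\frac12$. Also $|\av{x^S}|\le2$ for $|S|\le r$, so Lemma \ref{L:indep} gives $\max_k|c_k|\le2K_1$.

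At a point which differs from $p$ in at most nine coordinates, $f_0$ equals $\prod_{l\in U}y_l/(1-p_l)$. It vanishes there if some coordinate equals one. Let $\zeta_k$ be the ninth largest of the numbers $|A^*_{kl}-p_l|$ with $l\in U\setminus\{k\}$, and let $\zeta_k=0$ if there are fewer than nine. On $U$, the row $A_k^*$ is within $\zeta_k$ of such a zero of $f_0$. By \eqref{E:lip}, $|f_0(A_k^*)|\le n\|f_0\|\zeta_k$. Hence some $k$ satisfies
\[
|c_k|\zeta_k\ge\frac1{2n^2\|f_0\|}.
\]
Since $|c_k|\le2K_1$ and $\zeta_k\le1$, both $|c_k|$ and $\zeta_k$ are at least $K_1^{-C}$.

Apply Lemma \ref{L:triple} to the nine coordinates that define $\zeta_k$, with $(A_k^*,p)$ in the role of $(p,b)$. We obtain a triple $J\subseteq U\setminus\{k\}$ and a polynomial $f$ with $\|f\|\le K_1^C$. It equals one at $A_k^*$, and it vanishes at $p$ and at $A_l^*$ for $l\in J$. Now apply Lemma \ref{L:indep} to the set $U\setminus J$ with the weights $c_lf(A_l^*)$. The moments of these weights are $\av{fx^S}$ for $S\subseteq U\setminus J$. When $|S|\le r$, the polynomial $fx^S$ lies in $\mathcal P$ and vanishes at $p$, so $|\av{fx^S}|\le\|f\|\eta$. We conclude that $|c_k|\le K_1\|f\|\eta$, which gives $\eta\ge K_1^{-C}$.
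\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

In each step below we specify $i$ and $I$, and take $a,B,g$ from Lemma \ref{L:cover}. We may then select one or two disjoint triples outside $I\cup B$. Finally we take $h$ from Lemma \ref{L:kill}, with $p=A_i$ and with $U$ the set of nodes outside $I$, $B$ and these triples. The factors in each product below involve disjoint sets of variables, so the products are multilinear.

Let $K_2=(2/\gamma)^{Cm}K_1^C$ be a common bound for $\|gh\|$, and put
\[
\zeta=\frac{\gamma}{2nK_2}.
\]
Every polynomial $F$ below has degree at most $C(m+r)\le d$ and norm at most $K_3=K_2^C$. The constant $K$ of the theorem will be a fixed power of $K_3$, which has the stated form in both cases.

\medskip
\textit{Step 1: no row moves in many places.} Suppose that for some $i$ there are at least $M+9$ nodes $l$ with $|A^*_{il}-A_{il}|\ge\zeta$. Take $I=\{i\}$. Nine of these nodes lie outside $B$, and Lemma \ref{L:triple} gives $f$ on a triple among them with $f(A_i)=1$ and $f(A_i^*)=0$. The polynomial
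\[
F=(x_i-a)\,g\,f\,h
\]
vanishes at every row of $A^*$ and at every row of $A$ other than $A_i$. Also $F(A_i)=1-a\ge\delta$. By \eqref{E:test}, $\delta\rho_i\le K_3\varepsilon_d$. The right side of \eqref{E:main} is then at least one, and the theorem holds.

We may therefore assume that each row has at most $M+8$ entries that differ by $\zeta$ or more between $A$ and $A^*$. Fix $i\ne j$, and let
\[
D=\{l\notin\{i,j\}:|A_{jl}-A_{il}|\ge2\zeta\}.
\]

\textit{Step 2: ties between dissimilar nodes.} Suppose that $|D|\ge2M+20$, and take $I=\{i,j\}$. At least twelve nodes $l\in D\setminus B$ satisfy $|A^*_{jl}-A_{jl}|<\zeta$, and hence $|A^*_{jl}-A_{il}|\ge\zeta$. Two applications of Lemma \ref{L:triple} give $f$ and $f'$ on disjoint triples among them, with
\[
f(A_i)=f'(A_i)=1,\qquad f(A_j)=f'(A_j^*)=0.
\]
The polynomial
\[
F=(x_i-a)(x_j-A^*_{ij})\,g\,f\,f'\,h
\]
vanishes at every row of $A^*$, where the second factor accounts for $A_i^*$. It also vanishes at every row of $A$ other than $A_i$. By \eqref{E:test},
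\begin{equation}\label{E:tie}
\delta\rho_i|A_{ij}-A^*_{ij}|\le K_3\varepsilon_d.
\end{equation}

\textit{Step 3: ties between similar nodes.} Suppose that $|D|<2M+20$, and take $I=\{i,j\}\cup D$. Define
\[
\chi=x_ix_j-A^*_{ij}-\frac{a^2-A^*_{ij}}{(1-a)^2}\,y_iy_j,\qquad
w=\prod_{l\in D}\frac{y_l}{1-A_{il}},\qquad F=\chi\,w\,g\,h.
\]
As in \eqref{E:old}, symmetry makes the hubs $i$ and $j$ contribute alike:
\[
\chi(A_i^*)=\chi(A_j^*)=0,\qquad\chi(A_i)=\chi(A_j)=A_{ij}-A^*_{ij}.
\]
Thus $F$ vanishes at every row of $A^*$.

It also vanishes at $A_k$ for every $k\notin\{i,j\}$. For $k\in D$ this is due to $w$, and for $k\notin I$ with $A_{ki}\ne a$ it is due to $g$. If $k\notin I$ and $A_{ki}=a$, then $|A_{kj}-a|<2\zeta\le\gamma$. Under (C1), and under (C2) with $a=0$, this forces $A_{kj}=a$. Then $\chi(A_k)=0$.

The polynomial $wgh$ equals one at $A_i$. It is nonnegative at $A_j$, since $w(A_j)\ge0$ and \eqref{E:lip} gives $(gh)(A_j)\ge1-2nK_2\zeta\ge0$. The two surviving terms in \eqref{E:test} therefore cannot cancel, and \eqref{E:tie} holds again.

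\medskip
\textit{Step 4: hub probabilities.} Take $I=\{i\}$ and $F=(x_i-a)gh/(1-a)$. This vanishes at all rows except $A_i$ and $A_i^*$, and $F(A_i)=1$. By \eqref{E:test}, \eqref{E:lip} and \eqref{E:tie},
\[
|\rho_i-\rho_i^*|\le|\rho_i-\rho_i^*F(A_i^*)|+|F(A_i^*)-1|
\le K_3\varepsilon_d+\frac{nK_3^2\varepsilon_d}{\delta\rho_i}.
\]
Together with \eqref{E:tie}, this proves \eqref{E:main}. \hfill$\square$

\paragraph{Remarks}

\begin{enumerate}
\item Every symmetric matrix satisfies (C2) with $\omega=n$ and some $\gamma>0$. Setting $\varepsilon_d=0$ therefore recovers the theorem of \cite{ZW} for positive $\rho$. Some positivity is also implicit in \eqref{E:old}: if $\rho_i=\rho_j=0$, then $A_{ij}$ does not affect the data.

\item Condition (C1) with $L=2$ allows any graph with one strength on its edges and another on its non-edges. Condition (C2) with $\omega=2$ allows any triangle-free graph with arbitrary weights in $[\gamma,1-\delta]$. Both families contain networks whose groups have size proportional to $n$.

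\item The order $d$ does not depend on $\gamma$, and $\log K$ depends on it only through $\log(2/\gamma)$. For example, almost every graph has $\omega=O(\log n)$. For such a graph, fixed $\delta$, and any weights in $[n^{-10},1-\delta]$, we obtain $d=O(\log^4n)$ and $K=\exp(O(\log^5n))$.
\end{enumerate}

\section{ESTIMATION}\label{S:est}

Theorem \ref{T:main} converts accuracy of a fitted distribution into accuracy of the fitted network. In case (i) let $\Theta=\Theta_\delta$. In case (ii) let $\Theta$ consist of the parameters in $\Theta_\delta$ that satisfy the same condition as $A$.

\begin{corollary}
Let $(A,\rho)$ be as in Theorem \ref{T:main}, and observe $T$ groups. With probability at least $1-\alpha$, every $(\hat A,\hat\rho)\in\Theta$ whose likelihood is at least that of $(A,\rho)$ satisfies
\[
\max\Big\{\max_{i,j}|\hat A_{ij}-A_{ij}|,\ \max_i|\hat\rho_i-\rho_i|\Big\}
\le\frac{CK}{\rho_{\min}}\sqrt{\frac{n^2\log(nT)+\log(1/\alpha)}T}.
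\]
In particular, this holds for the maximum likelihood estimator over $\Theta$.
\end{corollary}

\begin{proof}
We use the standard bracketing argument; see \cite{WS}. In \eqref{E:law}, round each of $\rho_k$, $A_{kl}$ and $1-A_{kl}$ up to a multiple of $1/(4nT)$. In this way every model distribution $\hat P$ is bounded above by one of at most $N=(4nT+1)^{3n^2}$ functions $\bar P$, each of total mass at most $1+2/T$.

Let $P$ be the true distribution, and put $\mathcal H^2(\bar P,P)=\sum_g(\sqrt{\bar P(g)}-\sqrt{P(g)})^2$. By Markov's inequality, the probability that $\bar P$ has likelihood at least that of $P$ is at most
\[
\Big(\sum_g\sqrt{\bar P(g)P(g)}\Big)^T\le\exp\big(1-T\mathcal H^2(\bar P,P)/2\big).
\]
So, with probability at least $1-\alpha$, every such $\bar P$ has $\mathcal H^2(\bar P,P)\le2(1+\log(N/\alpha))/T$. Also $\mathcal H^2(\bar P,\hat P)\le\sum_g(\bar P(g)-\hat P(g))\le2/T$. Since $\varepsilon_d\le\mathcal H(\hat P,P)$, the triangle inequality and Theorem \ref{T:main} finish the proof.
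\end{proof}

Suppose that $\gamma$ and $L$ or $\omega$ are fixed and that $\rho_{\min}\ge n^{-O(1)}$. Up to logarithmic factors, entrywise accuracy $\epsilon$ is then attained with $n^{O(1)}\epsilon^{-2}$ groups in case (ii), and with $n^{O(\log n)}\epsilon^{-2}$ groups in case (i).

\section{DISCUSSION}\label{S:disc}

\subsection{Dependence on the Network}

The order $d$ must grow with $L$ and with $\omega$. Let $n=2L$ and $0<\lambda\le\frac12$, and take
\[
A_{kl}=A^*_{kl}=1-\lambda\sin^2\frac{\pi(k-l)}n,\qquad
\rho_k=\frac{2+(-1)^k}{2n},\qquad\rho_k^*=\frac{2-(-1)^k}{2n}.
\]
With $\gamma=\delta=\lambda/L^2$, this matrix satisfies (C1), and it satisfies (C2) with $\omega=2L$. The value $y^S(A_k)$ is a trigonometric polynomial of degree $|S|$ in $2\pi k/n$. It is orthogonal to $(-1)^k$ when $|S|<L$. Hence $\varepsilon_{L-1}=0$ although $\rho\ne\rho^*$, so the order must be at least $L=\omega/2$.

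For $|S|\ge L$ we have $y^S(A_k)\le\lambda^L$. Inclusion and exclusion then give $\varepsilon_n\le(4\lambda)^L$. Any constant in \eqref{E:main}, at any order, must therefore be at least $(4L^2\gamma)^{-L}/(8L^2)$. The power of $1/\gamma$ in $K$ must grow as well.

\subsection{Limitations}

Theorem \ref{T:main} does not give a subexponential constant for every symmetric matrix. If a network has very large cliques and also many distinct strengths in a row, the bound is no better than the one obtained from \eqref{E:old}. We do not know whether a quasi-polynomial bound holds on all of $\Theta_\delta$. Lemmas \ref{L:triple}, \ref{L:indep}(i) and \ref{L:kill} do hold there, so the main missing ingredient is a replacement for Lemma \ref{L:cover}.

The exponents $L^8$ and $\omega^3$ have not been optimized. The results also concern the information in the data, and they do not show that the likelihood can be maximized in polynomial time.

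\section{CONCLUSION}

Symmetry does more in the Hub Model than make the parameters unique. For networks with few tie strengths, and for weighted networks without large cliques, it makes them recoverable from co-occurrences of logarithmic order and from polynomially many groups. This requires no small groups, no nodes that are barred from being hubs, and no separation between the recruiting patterns of different hubs.

\begin{thebibliography}{99}

\bibitem{AMR} Allman, E.~S., Matias, C., and Rhodes, J.~A. \emph{Identifiability of parameters in latent structure models with many observed variables}, Annals of Statistics, 37:3099--3132 (2009).

\bibitem{CM} Chen, S. and Moitra, A. \emph{Beyond the low-degree algorithm: mixtures of subcubes and their applications}, arXiv:1803.06521 (2018).

\bibitem{FR} Fisher, D.~C. and Ryan, J. \emph{Optimal strategies for a generalized ``scissors, paper, and stone'' game}, American Mathematical Monthly, 99:935--942 (1992).

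\bibitem{GJMRS} Gordon, S.~L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L.~J. \emph{Identification of mixtures of discrete product distributions in near-optimal sample and time complexity}, arXiv:2309.13993 (2023).

\bibitem{GMRS} Gordon, S.~L., Mazaheri, B., Rabani, Y., and Schulman, L.~J. \emph{Source identification for mixtures of product distributions}, arXiv:2012.14540 (2020).

\bibitem{He} He, Z., Zhao, Y., Bickel, P., Weko, C., Cheng, D., and Wang, J. \emph{Network inference using the hub model and variants}, Journal of the American Statistical Association, 119:1264--1273 (2024).

\bibitem{WY} Wigderson, A. and Yehudayoff, A. \emph{Population recovery and partial identification}, Machine Learning, 102:29--56 (2016).

\bibitem{WS} Wong, W.~H. and Shen, X. \emph{Probability inequalities for likelihood ratios and convergence rates of sieve MLEs}, Annals of Statistics, 23:339--362 (1995).

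\bibitem{ZBW} Zhao, Y., Bickel, P., and Weko, C. \emph{Identifiability and consistency of network inference using the hub model and variants}, arXiv:2004.09709 (2020).

\bibitem{ZW} Zhao, Y. and Weko, C. \emph{Network inference from grouped data}, arXiv:1609.03211 (2016). Journal version: \emph{Network inference from grouped observations using hub models}, Statistica Sinica, 29:225--244 (2019).

\end{thebibliography}
\end{document}
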